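# Optimal Momentum on Ellipses from a 2×2 Unitary Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Azizian et al. (2020) gives the best asymptotic rate of a first-order method on games whose Jacobian has its spectrum in an ellipse, and shows that Polyak's momentum attains it. We give a short proof of the full statement. The key observation is that, at every point of the ellipse, the characteristic roots of momentum are the eigenvalues of a fixed diagonal matrix times a 2×2 unitary matrix. Both upper bounds in the theorem follow at once, and the classical lower bound takes three lines in the same coordinates. Discs, segments and both signs of momentum are treated together. We then deduce the accelerated rates for bilinear games, extragradient and consensus optimization, the last two with a better constant.

## 1 Introduction

Near an equilibrium of a smooth game, the speed of a gradient-based method is governed by the eigenvalues of a Jacobian, which need not be real. Azizian et al. (2020) study this speed by comparing the spectrum with ellipses. Their approach rests on one theorem, announced as their Proposition 2 and stated precisely in their Appendix C.2: on an ellipse, momentum with explicit parameters is an optimal first-order method.

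The theorem concerns a two-step linear recurrence. Its usual proofs pass through Green functions, or through complex Chebyshev polynomials and families of confocal ellipses. This suggests a question:

> *Can the optimal rate be read directly from the recurrence?*

It can, because the rate is the norm of a diagonal 2×2 matrix.

**Contributions.**

**1.** We prove the ellipse theorem with no case distinction. Beyond elementary linear algebra, we use only that a polynomial on the closed unit disc attains its largest modulus on the circle.

**2.** We derive the acceleration results in the main text of Azizian et al. A single enclosure handles extragradient (EG) and consensus optimization (CO), and raises their constant $\sqrt2-1$ to $1$.

**3.** We give an explicit matrix on which the lower bound also holds for adaptive methods. This optional argument removes even the maximum modulus principle from the proof.

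**Organisation.** Notation and intuition are in §3, the theorem is in §4, and its consequences are in §5 and §6. Appendix A is the entire proof of the theorem. Appendices B and C concern only the additional results.

## 2 Related work

**Matrix iteration theory.** The theorem has its origin in work on nonsymmetric linear systems by Manteuffel (1977) and Niethammer and Varga (1983). Azizian et al. (2020, Appendix D) quote the convergence regions of momentum from the latter, match them to ellipses through a case analysis, and construct their Green functions. They conclude by citing the theorem that relates Green functions to polynomial approximation. Zhang and Wang (2021) restate the result through Chebyshev iteration, and Chen et al. (2026) use Green functions for more general shapes.

The shortest earlier route that we know is the textbook one (Saad, 2003, §6.11). One moves the foci to $\pm1$, which sets the disc aside, and applies the Joukowsky map. Zarantonello's lemma gives the lower bound, and an estimate of Chebyshev polynomials on the boundary gives the upper bound. The statement about momentum then requires locating the roots of a complex quadratic throughout the ellipse. This is done with nested confocal ellipses or, as Azizian et al. remark, with an algebraic root criterion.

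Our lower bound is the textbook argument in a rescaled variable, and our polynomials are rescaled Chebyshev polynomials. We claim neither as new. The simplification is that one norm bound replaces the normalization of the foci, the Chebyshev estimate and the root location, along with their special cases.

**Unitary matrices.** Our 2×2 matrix is, up to normalization, a small instance of the almost unitary Hessenberg matrices associated with Szegő polynomials (Gragg, 1993; Olshevsky, 2001). We have not seen it applied to this theorem. The orthogonal matrix in Appendix C is a dilation in the sense of Egerváry (1954), which Shalit (2013) used to prove the maximum modulus principle.

**Lower bounds for adaptive methods.** Normal matrices that are hard for all first-order methods are known to exist by minimax arguments. Recent accounts are Vasin and Gasnikov (2026, Thm. E.1) and Lerman and Zhang (2026, Lem. S5.7). For ellipses, we write one in closed form.

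## 3 Setting and notation

Let $F:\mathbb R^d\to\mathbb R^d$ be continuously differentiable, with $F(\omega^*)=0$. We write $J$ for its Jacobian at $\omega^*$ and $\operatorname{Sp}J$ for the spectrum of $J$. Norms are Euclidean.

### 3.1 First-order methods

A *first-order method* produces iterates $\omega_t\in\omega_0+\operatorname{Span}\{F(\omega_0),\dots,F(\omega_{t-1})\}$. Let $\mathcal P_t$ be the set of real polynomials $p$ with $\deg p\le t$ and $p(0)=1$. When $F$ is affine, induction on $t$ gives $\omega_t-\omega^*=p(J)(\omega_0-\omega^*)$ for some $p\in\mathcal P_t$. For a compact set $K\subset\mathbb C$ we therefore put

$$
e_t(K)=\inf_{p\in\mathcal P_t}\max_{\lambda\in K}|p(\lambda)|,\qquad \underline\rho(K)=\inf_{t\ge1}e_t(K)^{1/t}.
$$

The number $\underline\rho(K)$ is the *asymptotic convergence factor* of $K$.

The *momentum method* (Polyak, 1964) iterates the map

$$
V(\omega,\omega')=\big(\omega-\alpha F(\omega)+\beta(\omega-\omega'),\ \omega\big).
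$$

Its *rate* $r(F;\alpha,\beta)$ is the spectral radius of the Jacobian of $V$ at $(\omega^*,\omega^*)$. A rate $r<1$ implies local convergence in $O((r+\delta)^t)$ for every $\delta>0$ (Polyak, 1987).

### 3.2 Problem class

For $a,b\ge0$ and $c>0$, consider the filled ellipse

$$
E(a,b,c)=\{c+ax+iby:\ x,y\in\mathbb R,\ x^2+y^2\le1\}.
$$

It is a disc when $a=b$ and a segment when exactly one of $a,b$ vanishes. It avoids $0$ if and only if $c>a$.

### 3.3 Geometric intuition

A centered ellipse is usually described by the holomorphic map $\zeta\mapsto\rho\zeta+\sigma/\zeta$ on the unit circle. This gives only the boundary, and a second argument is needed for the interior.

We use $\zeta\mapsto\rho\zeta+\sigma\bar\zeta$ instead. It agrees with the first map on the circle, and it sends the whole unit disc onto the filled ellipse. Moreover, the pairs $(\zeta,\bar\zeta)$ with $|\zeta|\le1$ are exactly the diagonals of the matrices $U\in SU(2)$. The filled ellipse is thus the set of traces of $\operatorname{diag}(\rho,\sigma)\,U$, and all these matrices have the same determinant and the same norm.

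## 4 Asymptotic convergence factor

### 4.1 Ellipses

**Theorem 1.** *Let $a,b\ge0$, $(a,b)\ne(0,0)$, $c>a$ and $E=E(a,b,c)$. Put $s=\sqrt{c^2+b^2-a^2}$ and*

$$
\rho=\frac{a+b}{c+s},\qquad \alpha=\frac{2}{c+s},\qquad \beta=\frac{a^2-b^2}{(c+s)^2}.
$$

*Then $0<\rho<1$, $|\beta|\le\rho^2$, and the following hold.*

*(i) If $\operatorname{Sp}J\subset E$, then $r(F;\alpha,\beta)\le\rho$.*

*(ii) For every $t\ge1$, $\ \rho^t\le e_t(E)\le 2\rho^t/(1+\beta^t)$. In particular, $\underline\rho(E)=\rho$.*

The proof is in Appendix A.

This contains the whole statement of Azizian et al. Indeed, $\alpha>0$, $|\beta|<1$, and $\beta$ is a positive multiple of $a-b$. For $a\neq b$, the identity $(c-s)(c+s)=a^2-b^2$ gives their expressions

$$
\rho=\frac{c-s}{a-b},\qquad \alpha=2\,\frac{c-s}{a^2-b^2},\qquad \beta=c\alpha-1 .
$$

Their hypothesis $\rho<1$ turns out to be automatic.

### 4.2 Extreme cases

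For a disc, $a=b$ and $s=c$. We obtain $\rho=a/c$, $\alpha=1/c$ and $\beta=0$, which is the gradient method. For a segment $[\mu,L]$ with $0<\mu<L$, we have $s=\sqrt{\mu L}$ and obtain Polyak's values

$$
\rho=\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu},\qquad \alpha=\frac4{(\sqrt L+\sqrt\mu)^2},\qquad \beta=\rho^2. \tag{1}
$$

## 5 Acceleration in games

Propositions 1 and 2 are results of Azizian et al., and Proposition 3 sharpens one of theirs. They are deduced from Theorem 1 in Appendix B.

### 5.1 Bilinear games

If a square matrix $B$ has its singular values in $[m,M]$, with $0<m<M$, the game $\min_x\max_y x^\top By$ has its spectrum in

$$
K_{m,M}=\{iy:\ y\in\mathbb R,\ m\le|y|\le M\}.
$$

**Proposition 1.** *Let $\rho_0=\frac{M-m}{M+m}$. Then $\underline\rho(K_{m,M})=\sqrt{\rho_0}$. If $\operatorname{Sp}J\subset K_{m,M}$ and $\eta>0$, the field $F^{\rm real}(\omega)=\frac1\eta\big(F(\omega-\eta F(\omega))-F(\omega)\big)$ satisfies*

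$$
r\Big(F^{\rm real};\ \tfrac4{(M+m)^2},\ \rho_0^2\Big)\le\rho_0 .
$$

Each step evaluates $F$ twice, so the two bounds match.

### 5.2 Perturbed acceleration

Let $K_\epsilon=E\big(\frac{L-\mu}2,\epsilon,\frac{L+\mu}2\big)$, a thickening of $[\mu,L]$. Acceleration survives up to a thickness of order $\sqrt{\mu L}$.

**Proposition 2.** *Fix $\theta>0$, and let $x=\mu/L$ and $\epsilon=Lx^\theta$. As $x\to0$,*

$$
1-\underline\rho(K_\epsilon)=
\begin{cases}
2\sqrt x+O(x^{\min(\theta,1)}) & \text{if }\theta>\frac12,\\
2(\sqrt2-1)\sqrt x+O(x) & \text{if }\theta=\frac12,\\
x^{1-\theta}+O(x^{\min(1,\,2-3\theta)}) & \text{if }\theta<\frac12.
\end{cases}
$$

*For small $x$, momentum with positive $\alpha$ and $\beta$ attains this factor.*

### 5.3 Extragradient

**Proposition 3.** *Let $\operatorname{Sp}J\subset K_{m,M}$, $\eta=M/m^2$ and $F^{\rm eg}(\omega)=F(\omega-\eta F(\omega))$. There are $\alpha,\beta>0$, depending only on $m$ and $M$, for which $r=r(F^{\rm eg};\alpha,\beta)$ satisfies*

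$$
r<1\qquad\text{and}\qquad r\le1-\frac mM+\frac{4m^2}{M^2}. \tag{2}
$$

With a different $\eta$, Azizian et al. obtain $1-(\sqrt2-1)m/M+O(m^2/M^2)$.

## 6 Beyond typical first-order methods

### 6.1 Adaptive methods

Choosing the coefficients during the run does not improve on $\rho$ when the dimension is large.

**Proposition 4.** *In the setting of Theorem 1, let $d\ge3$. There are an explicit real normal $d\times d$ matrix $A$ with $\operatorname{Sp}A\subset E$ and a unit vector $\omega_0$ such that every first-order method applied to $F(\omega)=A\omega$ satisfies $\|\omega_t\|\ge\rho^t$ for all $t\le(d-1)/2$.*

The matrix is given in Appendix C.

### 6.2 Consensus optimization

For $F$ twice continuously differentiable, CO (Mescheder et al., 2017) follows the field $F^{\rm co}=F+\tau\nabla\big(\frac12\|F\|^2\big)$.

**Proposition 5.** *Let the singular values of $J$ lie in $[m,M]$ with $m>0$, and let $\tau=M/m^2$. Assume that $m<M$ or that $J+J^\top\succeq0$. There are $\alpha,\beta>0$, depending only on $m$ and $M$, for which $r=r(F^{\rm co};\alpha,\beta)$ satisfies (2).*

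This is the value of $\tau$ used in the main text of Azizian et al. Some assumption is needed when $m=M$, since $F(\omega)=-M\omega$ gives $F^{\rm co}=0$. The proof is in Appendix B.3.

## 7 Conclusion

Writing a filled ellipse as a set of traces turns the analysis of momentum into a norm bound for a 2×2 matrix. The same bound supplies asymptotically optimal polynomials. These are not always exactly optimal at a fixed degree (Fischer and Freund, 1991), but the theorem and its applications to games do not need them to be.

## A Ellipses: proof of Theorem 1

Since $c>a$, we have $s>b$, and so $0<\rho<1$. Put $\sigma=(a-b)/(c+s)$. Then

$$
|\sigma|\le\rho,\qquad \beta=\rho\sigma,\qquad \alpha a=\rho+\sigma,\qquad \alpha b=\rho-\sigma,\qquad \alpha c=1+\beta,
$$

where the last identity uses $a^2-b^2=(c-s)(c+s)$. In particular $|\beta|\le\rho^2$. Writing the points of $E$ as $c-a\operatorname{Re}\zeta-ib\operatorname{Im}\zeta$ with $|\zeta|\le1$, we get

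$$
\lambda\in E\iff 1+\beta-\alpha\lambda=\rho\zeta+\sigma\bar\zeta\ \text{ for some }|\zeta|\le1. \tag{3}
$$

**The roots.** For $\lambda\in E$, take $\zeta$ as in (3) and consider

$$
\begin{pmatrix}\rho&0\\0&\sigma\end{pmatrix}
\begin{pmatrix}\zeta&-\sqrt{1-|\zeta|^2}\\ \sqrt{1-|\zeta|^2}&\bar\zeta\end{pmatrix}.
$$

The second factor is unitary with determinant $1$. The product therefore has norm $\rho$, determinant $\beta$ and trace $1+\beta-\alpha\lambda$. Its eigenvalues are the roots $z_1,z_2$ of

$$
z^2-(1+\beta-\alpha\lambda)z+\beta=0. \tag{4}
$$

Hence $|z_1|,|z_2|\le\rho$ for every $\lambda\in E$.

**Momentum.** The Jacobian of $V$ at $(\omega^*,\omega^*)$ is

$$
\begin{pmatrix}(1+\beta)I-\alpha J&-\beta I\\ I&0\end{pmatrix}.
$$

Let $z\ne0$ be one of its eigenvalues. By the second block row, an eigenvector has the form $(zv,v)$ with $v\ne0$. The first block row then reads $\alpha Jv=(1+\beta-z-\beta/z)v$. So $z$ solves (4) for some $\lambda\in\operatorname{Sp}J\subset E$, and $|z|\le\rho$. This proves (i).

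**Upper bound in (ii).** For any $\lambda\in\mathbb C$, the power sums $u_t(\lambda)=z_1^t+z_2^t$ of the roots of (4) satisfy

$$
u_0=2,\qquad u_1=1+\beta-\alpha\lambda,\qquad u_{t+1}=u_1u_t-\beta u_{t-1}.
$$

Thus $u_t$ is a real polynomial of degree at most $t$. At $\lambda=0$ the roots are $1$ and $\beta$, so $u_t/(1+\beta^t)\in\mathcal P_t$. On $E$ we have $|u_t|\le2\rho^t$, which gives the bound.

**Lower bound in (ii).** Let $\ell(w)=(1+\beta-\rho/w-\sigma w)/\alpha$. Then $\ell(\rho)=0$, and (3) with $\zeta=\bar w$ shows that $\ell(w)\in E$ when $|w|=1$. For $p\in\mathcal P_t$, the function $q(w)=w^tp(\ell(w))$ is a polynomial. By the maximum modulus principle,

$$
\rho^t=q(\rho)\le\max_{|w|=1}|q(w)|\le\max_{\lambda\in E}|p(\lambda)| .
$$

Taking $t$-th roots in the two bounds and letting $t\to\infty$ gives $\underline\rho(E)=\rho$. ∎

## B Proofs of the acceleration results

### B.1 Bilinear games

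*Proof of Proposition 1.* The Jacobian of $F^{\rm real}$ at $\omega^*$ is $-J^2$, whose spectrum lies in $[m^2,M^2]$. Theorem 1(i) and (1) give the rate.

If $p\in\mathcal P_t$, then for real $y$ we have $\operatorname{Re}p(iy)=g(y^2)$ with $g\in\mathcal P_{\lfloor t/2\rfloor}$. Conversely, every such $g$ gives an element $g(-\lambda^2)$ of $\mathcal P_t$. This standard symmetrization shows that

$$
e_t(K_{m,M})=e_{\lfloor t/2\rfloor}([m^2,M^2]).
$$

By Theorem 1(ii) and $e_0=1$, this quantity is at least $\rho_0^{t/2}$, and its $t$-th root tends to $\sqrt{\rho_0}$. ∎

### B.2 Perturbed acceleration

*Proof of Proposition 2.* The formula for $\rho$ is invariant under scaling, so take $L=1$. Theorem 1 gives

$$
1-\underline\rho(K_\epsilon)=\frac{2(x+s-x^\theta)}{1+x+2s},\qquad s=\sqrt{x+x^{2\theta}} .
$$

- If $\theta>\frac12$, then $s=\sqrt x+O(x^\theta)$ and the denominator is $1+O(\sqrt x)$.
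- If $\theta=\frac12$, then $s=\sqrt{2x}$ and the denominator is $1+O(\sqrt x)$.
- If $\theta<\frac12$, then $s=x^\theta+\frac12x^{1-\theta}+O(x^{2-3\theta})$ and the denominator is $1+O(x^\theta)$.

Substitution gives the three expansions. Momentum attains the factor by Theorem 1(i), and $\beta>0$ as soon as $x^\theta<(1-x)/2$. ∎

### B.3 Extragradient and consensus optimization

*Proof of Propositions 3 and 5.* Let $\kappa=M/m$ and $\eta=\tau=M/m^2$. We first show that both spectra lie in the compact set

$$
T=\{\lambda\in\mathbb C:\ |\lambda-\tau y^2|\le y\ \text{ for some }y\in[m,M]\}.
$$

The Jacobian of $F^{\rm eg}$ is $J-\tau J^2$, whose eigenvalues have the form $\tau y^2\pm iy$ with $y\in[m,M]$. The Jacobian of $F^{\rm co}$ is $J+\tau J^\top J$. As in Azizian et al., a unit eigenvector $v$ gives $\lambda=v^*Jv+\tau\|Jv\|^2$. Then $y=\|Jv\|$ lies in $[m,M]$ and $|v^*Jv|\le y$.

*Case $\kappa\le4$.* The second bound in (2) is at least $1$, so it suffices to obtain $r<1$. If $m<M$, then $\operatorname{Re}\lambda\ge M-m>0$ on $T$. If $m=M$ and $J+J^\top\succeq0$, the eigenvalues for CO lie in $T\cap\{\operatorname{Re}\lambda\ge M\}$.

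In both situations the spectrum lies in a compact subset of the open right half-plane that depends only on $m$ and $M$. For $c$ large, $|\lambda|^2<2c\operatorname{Re}\lambda$ on this set, so it lies in a disc $E(b,b,c)$ with $b<c$. Apply Theorem 1 to $E(a,b,c)$ with any $a\in(b,c)$.

*Case $\kappa>4$.* For $\lambda\in T$, write $\lambda/M=x+ih$ and $u=y^2/m^2\in[1,\kappa^2]$. Then

$$
|x+ih-u|\le\sqrt u/\kappa\le\min(u/4,\,1).
$$

Hence $x-\frac12\ge u/4$ and $2\kappa^2-x\ge\kappa^2/2$. With $a=\kappa^2-\frac14$, $b=3$ and $c=\kappa^2+\frac14$, we find

$$
1-\frac{(x-c)^2}{a^2}=\frac{(x-\frac12)(2\kappa^2-x)}{a^2}\ge\frac{u}{8\kappa^2}\ge\frac{h^2}{b^2}.
$$

So $T\subset E(Ma,Mb,Mc)$. Here $a>b$ and $c^2+b^2-a^2=\kappa^2+9\ge\kappa^2$. Theorem 1 therefore provides $\alpha,\beta>0$ with

$$
1-r\ \ge\ 1-\frac{a+b}{c+\kappa}=\frac{\kappa-\frac52}{(\kappa+\frac12)^2}\ \ge\ \frac{\kappa-4}{\kappa^2}>0 .
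$$

The middle inequality on the right holds because $(\kappa-4)(\kappa+\frac12)^2=\kappa^3-3\kappa^2-\frac{15}4\kappa-1$. This is (2). ∎

## C An explicit hard instance

*Proof of Proposition 4.* Let $f_1,\dots,f_d$ be the standard basis and $\gamma=\sqrt{1-\rho^2}$. Define an orthogonal matrix $Q$ by

$$
Qf_1=\rho f_1+\gamma f_2,\qquad Qf_k=f_{k+1}\quad(1<k<d),\qquad Qf_d=-\gamma f_1+\rho f_2 .
$$

By induction, $Q^kf_1\in\rho^kf_1+\operatorname{Span}\{f_2,\dots,f_{k+1}\}$ for $k\le d-1$. Hence $f_1^\top q(Q)f_1=q(\rho)$ for every polynomial $q$ of degree at most $d-1$.

With $\ell$ as in Appendix A, take $\omega_0=f_1$ and

$$
A=\ell(Q)=cI-\tfrac{a+b}2\,Q^\top-\tfrac{a-b}2\,Q .
$$

This matrix is real and normal, and $\operatorname{Sp}A=\ell(\operatorname{Sp}Q)\subset E$. Let $2t\le d-1$ and $p\in\mathcal P_t$. The polynomial $q(w)=w^tp(\ell(w))$ has degree at most $2t$, so

$$
\|p(A)f_1\|=\|Q^tp(A)f_1\|\ge f_1^\top q(Q)f_1=q(\rho)=\rho^t .
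$$

The iterate $\omega_t$ of any first-order method has the form $p(A)f_1$ with $p\in\mathcal P_t$, which proves the claim. ∎

**Remark.** Since $A$ is normal, $\|p(A)f_1\|\le\max_E|p|$. Taking $d=2t+1$ thus proves the lower bound of Theorem 1 a second time, using linear algebra alone.
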